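# Optimal Size of ReLU Classifiers via Manifold Topology and Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

How many neurons does a ReLU network need to classify data on a $d$-dimensional manifold in $\mathbb R^D$? For thickened 1-manifolds with total Betti number $\beta$ and reach $\tau$, Yao, Goswami and Chen gave a bound of roughly $\beta^2+\tau^{-d^2/2}$. Later approximation results give $\tau^{-d/2}$ for data in a bounded region. We show that, for fixed $D>d$, the worst-case answer is $\Theta(\sqrt{\beta_0}+\tau^{-d/3})$, where $\beta_0$ counts connected components. The upper bound is exact classification of a compact manifold of any topological type. The lower bound holds even when a small constant risk is allowed. We also give the trade-off between size and depth, and show that a large ambient dimension costs only a polylogarithmic factor, which cannot be removed entirely.

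## 1 Introduction

If data lie on a low-dimensional manifold, the size of a good classifier should depend on the shape of that manifold. Two standard descriptors of shape are the Betti numbers, which count components and holes, and the reach, which limits curvature and self-approach.

Yao et al. (2024) bounded network size in terms of both. For a two-class manifold built from balls and solid tori, their main theorem gives, with probability $1-\delta$, a network of risk at most $\epsilon$, logarithmic depth, and size

$$O\Big(\frac{d^2\beta^2}{\epsilon}+\tau^{-d^2/2}\log^{d/2}\frac1{\tau\delta}+D\tau^{-d}\log\frac1{\tau\delta}\Big).\tag{1}$$

Size means the number of hidden neurons. They give no lower bound, so (1) leaves open how much topology and geometry actually cost. This paper determines both costs.

**Main Theorem (Informal).** *Let $\mathcal M\subset\mathbb R^D$ be a compact two-class $d$-manifold with reach $\tau$, covered by $O(\tau^{-d})$ balls of radius $\tau/2$. Suppose its positive class has $\beta_0$ components. For fixed $D$, a ReLU network of size*

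$$O\big(\sqrt{\beta_0}+\tau^{-d/3}\big)$$

*labels every point of $\mathcal M$ correctly, and for $D>d$ this is optimal up to a constant. The bound holds uniformly in $D$ up to a power of $\log(1/\tau)$.*

The formal versions are Theorems 3 and 4. Compared with (1), there is no error, no failure probability and no restriction on topological type. Once the covering number is given, the higher Betti numbers play no role. The components matter only when they are spread far apart.

The exponent $d/3$ comes from using layers of very different widths. Two layers of $N$ neurons can store about $N^2$ numbers, and a thin tail of $N$ layers can read $N$ bits from any one of them. So $O(N)$ neurons hold $N^3$ bits. The main task is to compress an arbitrary curved manifold into a table of $O(\tau^{-d})$ bits that so small a network can address.

Section 2 compares our bounds with earlier ones, and Section 3 fixes the setting. Section 4 builds the classifier in stages and then states the lower bounds. Full proofs are in the Appendix.

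## 2 Related Works

**Network size with manifold geometry.** Chen et al. (2019) and Schmidt-Hieber (2019) obtain approximation rates governed by the intrinsic dimension. The strongest result we know that applies to our problem is Theorem 3.1 of Nagler and Langer (2026). Applied to a smoothed distance to the positive class, at accuracy of order $\tau$, it gives $O(\tau^{-d/2})$ neurons for a manifold in a fixed box, with a constant depending on $D$. Their bound is optimal for bounded weights when a network is measured by maximal width and depth. We count neurons and allow arbitrary weights, as Yao et al. do. In this measure we lower the exponent to $d/3$, and at constant depth we gain a factor $\sqrt{\log(1/\tau)}$.

**Memorization.** Vardi et al. (2022) fit $m$ separated points with $\tilde O(\sqrt m)$ neurons. Yang and Yang (2026) make the product of width and depth $O(\sqrt m)$. These constructions, like that of Shen et al. (2022), look up a long word and decode it by the bit extraction of Bartlett et al. (1998, 2019). We use the same two stages and obtain the cube root by balancing their neuron counts separately. To avoid a logarithmic loss we store only labels, never points. For this we borrow universal hashing (Carter and Wegman, 1979) and the level-by-level handling of collisions used in retrieval structures (Chazelle et al., 2004; Müller et al., 2014).

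**From points to manifolds.** Our dimension reduction is a chaining argument of the kind used by Indyk and Naor (2007) and Clarkson (2008). Voting over shifted grids comes from Lu et al. (2021), and Nagler (2026) showed that linearly many shifts suffice. The folding maps are those of Telgarsky (2016).

**Lower bounds.** We count sign patterns as Goldberg and Jerrum (1995) and Bartlett et al. (1998) do. Our topological lower bound adapts arguments for irregularly spaced points (Sontag, 1997; Siegel, 2023; Yang and Yang, 2026) to manifolds and to constant risk.

## 3 Preliminaries

**Networks.** A ReLU network alternates affine maps with the coordinatewise map $\sigma(u)=\max\{u,0\}$, and ends with an affine map. Weights are arbitrary reals, and there are no skip connections. The *size* is the total number of hidden neurons. The *depth* is the number of hidden layers plus one. Logarithms are in base 2.

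**Problem setup.** Let $\mathcal M=\mathcal M_0\sqcup\mathcal M_1\subset\mathbb R^D$ be a compact topological $d$-manifold, $d\ge1$, possibly with boundary. Each class is a nonempty union of components. The *risk* of $g$ under a distribution $\mu$ on $\mathcal M$ is $R(g)=\int(g-I_{\mathcal M_1})^2\,d\mu$. We call $g$ *exact* if $g=I_{\mathcal M_1}$ on $\mathcal M$. An exact network has zero risk under every $\mu$.

**Reach and covering number.** The *reach* of $\mathcal M$ is the supremum of those $r$ for which every point within distance $r$ of $\mathcal M$ has a unique nearest point in $\mathcal M$. Let $\mathcal N(r)$ be the least number of closed $r$-balls with centers in $\mathcal M$ that cover $\mathcal M$.

**Definition 1 (Type).** $\mathcal M$ has *type* $(n,\beta_0,\Delta)$ if $\mathcal M_1$ has at most $\beta_0$ components and, for some $\tau>0$,

$$\operatorname{reach}(\mathcal M)\ge\tau,\qquad \mathcal N(\tau/2)\le n,\qquad \operatorname{diam}\mathcal M\le\Delta\tau .$$

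For a smooth closed manifold of volume $V$ one can take $n=O_d(V\tau^{-d})$ (Niyogi et al., 2008, Lemma 5.3). The proof of (1) works on the event that the training sample is an $r$-cover with $r<\tau/2$. On that event one can take $n$ to be the sample size, and $\beta_0\le\beta$.

Throughout we write

$$\kappa=\min\{D,\ d+\log n\},\qquad S(n,L)=\sqrt{\frac{n}{L\log(2n/L^3)}}\quad(1\le L\le n^{1/3}).$$

Thus $S(n,1)\asymp\sqrt{n/\log n}$ and $S(n,\lfloor n^{1/3}\rfloor)\asymp n^{1/3}$. Constants in upper bounds are absolute. Constants in lower bounds may depend on $d$.

## 4 Main Results

The classifier has three stages. A linear map lowers the dimension. A second map gathers the components into a small box, at a cost set by topology. A third map looks up the label, at a cost set by geometry. The first two stages maintain the following property.

**Definition 2 (Representation).** A continuous map $F:\mathcal M\to\mathbb R^k$ is an *$(m,s)$-representation* if:

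- $\|F(x)-F(y)\|_\infty\ge s$ whenever $x$ and $y$ lie in different classes;
- $\mathcal M$ can be partitioned into at most $m$ pieces so that $\|F(x)-F(y)\|_\infty<1/(4k)$ whenever $x$ and $y$ lie in the same piece.

**Proposition 1 (Linear Representation).** *If $\mathcal M$ has type $(n,\beta_0,\Delta)$, it has a linear $(m,3)$-representation $P:\mathbb R^D\to\mathbb R^k$ with*

$$k=O(\kappa),\qquad \max\{n,k\}\le m\le(2\kappa)^{O(d)}n,\qquad \operatorname{diam}P(\mathcal M)\le36\sqrt k\,\Delta .$$

A linear map is absorbed into the first layer, so this stage uses no neurons. The proof is in Appendix A.2.

### 4.1 Complexity Arising from Topology

The image $P(\mathcal M)$ has few pieces, but they may be arbitrarily far apart. A connected component projects to an interval on each coordinate axis. So the positive class leaves at most $\beta_0+1$ gaps on each axis, and a network can close them.

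**Theorem 1 (Complexity Arising from Topology).** *Let $F:\mathcal M\to\mathbb R^k$ be an $(m,3)$-representation. There is a network $\Psi:\mathbb R^k\to\mathbb R^k$ such that $\Psi\circ F$ is an $(m,1)$-representation with values in $[0,100m^2]^k$. It can be chosen in either of two ways:*

1. *with two hidden layers and size $O(k\sqrt{\beta_0})$;*
2. *with size $O(k\log\operatorname{diam}F(\mathcal M))$.*

The proof is in Appendix A.3.

### 4.2 Complexity Arising from Geometry

Rounding the coordinates turns the pieces into lattice points. Listing $m$ such points would take order $m\log m$ bits. Hashing lets us store their labels in $O(m)$ bits.

**Proposition 2 (Labeling Lattice Points).** *Let $k\le m$, let $Z\subset\{0,\dots,100m^2\}^k$ have at most $m$ points, and let $y:Z\to\{0,1\}$. For each integer $1\le L\le m^{1/3}$, some network $\mathbb R^k\to[0,1]$ of depth $L+O(1)$ and size $O(S(m,L))$ agrees with $y$ on $Z$.*

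A continuous network cannot round correctly near the walls of a grid. A vote over $4k$ shifted grids removes these errors.

**Theorem 2 (Complexity Arising from Geometry).** *Let $F:\mathcal M\to[0,100m^2]^k$ be an $(m,1)$-representation with $k\le m$. For each integer $1\le L\le m^{1/3}$, some network $h$ of depth $L+O(1)$ and size $O(k^2S(m,L))$ satisfies $h\circ F=I_{\mathcal M_1}$ on $\mathcal M$.*

Both proofs are in Appendix A.4.

### 4.3 Overall Complexity

**Theorem 3 (Main Theorem).** *There is an absolute constant $C$ with the following property. Let $\mathcal M\subset\mathbb R^D$ be a two-class $d$-manifold of type $(n,\beta_0,\Delta)$, and put $\Gamma=(2\kappa)^{Cd}$.*

*(a) For each integer $1\le L\le n^{1/3}$ there is an exact network of depth at most $L+C$ and size at most*

$$\Gamma\big(\sqrt{\beta_0}+S(n,L)\big).$$

*If $\Delta\le n$, the term $\sqrt{\beta_0}$ can be omitted.*

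*(b) There is an exact network of size at most*

$$\Gamma\big(\min\{\sqrt{\beta_0},\log\Delta\}+n^{1/3}\big).$$

*Proof.* Take $g=h\circ\Psi\circ P$, with $P$ from Proposition 1, $\Psi$ from Theorem 1 and $h$ from Theorem 2. Then $g$ is exact. Since $m\ge n$, we have $S(m,L)\le\sqrt{m/n}\,S(n,L)$. Also $k^2\sqrt{m/n}\le(2\kappa)^{O(d)}$.

The first choice of $\Psi$ gives (a). If $\Delta\le n$, then $\operatorname{diam}P(\mathcal M)\le36m^2$, so a translation can replace $\Psi$. For (b), take $L=\lfloor n^{1/3}\rfloor$ and the smaller of the two choices of $\Psi$. ∎

For fixed $D$ the factor $\Gamma$ is a constant. For fixed $d$ and arbitrary $D$ it is polylogarithmic in $n$. The table compares the bounds for fixed $D$ and $n\asymp\tau^{-d}$.

| Result | Depth | Size |
|---|---|---|
| Yao et al. (2024), risk $\epsilon$ | logarithmic | $\tilde O(\beta^2/\epsilon+\tau^{-d^2/2}+\tau^{-d})$ |
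| Nagler and Langer (2026), fixed box | $O(1)$ | $O(\tau^{-d/2})$ |
| Theorem 3(a), fixed box | $O(1)$ | $O\big(\tau^{-d/2}/\sqrt{\log(1/\tau)}\big)$ |
| Theorem 3(a), fixed box | $O(\tau^{-d/3})$ | $O(\tau^{-d/3})$ |
| Theorem 3(a), any diameter | $O(\log(1/\tau))$ | $O\big(\sqrt{\beta_0}+\tau^{-d/2}/\log(1/\tau)\big)$ |
| Theorem 3(a), any diameter | $O(\tau^{-d/3})$ | $O(\sqrt{\beta_0}+\tau^{-d/3})$ |

### 4.4 Tightness

Disjoint unions of balls belong to the thickened 1-manifold family of Yao et al. They already force our bounds.

**Theorem 4 (Lower Bound).** *For each $d\ge1$ there are $c,\epsilon_0,n_0>0$ with the following property. Let $D>d$, $n\ge n_0$, $1\le\beta_0\le n$, $\Delta\ge n^{1/d}$ and $1\le L\le\infty$. There is a $d$-manifold $\mathcal M\subset\mathbb R^D$ of type $(n,\beta_0,\Delta)$ on which every network of depth at most $L$, with risk at most $\epsilon_0$ under the uniform distribution, has size at least*

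$$c\Big(\min\{\sqrt{\beta_0},\log\Delta\}+n^{1/3}+\sqrt{\frac n{L\log n}}\Big).$$

*The components of $\mathcal M$ can be taken to be all topological balls, or all smooth spheres.*

For fixed $D$ and parameters in this range, the worst-case size is therefore

$$\Theta\big(\min\{\sqrt{\beta_0},\log\Delta\}+n^{1/3}\big).$$

Theorem 3(a) is also sharp for $L\le n^{1/3-\gamma}$, for any fixed $\gamma>0$, both when the diameter is unrestricted and when $n^{1/d}\le\Delta\le n$.

Finally, $\Gamma$ cannot be replaced by a constant depending only on $d$.

**Proposition 3 (Cost of the Ambient Dimension).** *Fix $d\ge1$. For every large $k$ there is a disjoint union of topological $d$-balls in $\mathbb R^{d+k}$, of type $(n,n,O(1))$ with $\log n=\Theta(k)$, on which every exact network has size $\Omega(\kappa^{d/(3d+12)}\,n^{1/3})$.*

These two results are proved in Appendices A.5 and A.6.

## 5 Conclusion

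In the worst case, the number of neurons needed to classify a manifold grows as the square root of its number of components plus the cube root of its covering number. The first term can dominate only when the diameter is exponentially larger than the reach.

Some gaps remain. We have not found the correct power of $\kappa$ in $\Gamma$. For depths $n^{1/3-o(1)}$ our bounds differ by a factor of at most $O(\sqrt{\log n})$, and at bounded depth we have not settled intermediate diameters. The lower bounds assume $D>d$. Our deepest networks also use weights with about $n^{1/3}$ bits, so the results concern expressive power and say nothing about training.

## A Appendix

### A.1 Preliminary Results

Each of $u$, $|u|$ and $\operatorname{clip}(u)=\sigma(u)-\sigma(u-1)$ is computed by one layer of two neurons. Under composition, sizes add and so do the numbers of hidden layers. A linear combination of networks with at most $H$ hidden layers costs the sum of their sizes plus $2H$: run them side by side, and carry one running total of those that have finished.

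We use two published results.

**Lemma 1 (Splines; Daubechies et al., 2022, Theorem 3.1).** *A continuous piecewise linear function on a compact interval, with at most $K\ge1$ breakpoints, is computed there by a network with two hidden layers and size $O(\sqrt K)$.*

**Lemma 2 (Tangent Cones; Federer, 1959, Theorems 4.8 and 4.18, Remark 4.15(2)).** *A closed set $A$ has reach at least $\tau>0$ if and only if*

$$\operatorname{dist}\big(y-x,\operatorname{Tan}(A,x)\big)\le\frac{|y-x|^2}{2\tau}\qquad\text{for all }x,y\in A.$$

*In that case each tangent cone is convex, and its span has dimension at most $\dim A$.*

Federer's proof of the dimension statement is completed in arXiv:2612.16616. The next two lemmas are standard, and we prove them in the form needed.

**Lemma 3 (Digits).** *Let $b\ge2$ and $j\ge1$ be integers, and let $0<\eta<1$. A network with $j$ hidden layers of $O(b)$ neurons each computes $\lfloor u\rfloor$ for every $u\in[0,b^j)$ whose fractional part is at most $1-\eta$. The $i$-th leading base-$b$ digit of $\lfloor u\rfloor$ is an affine function of the $i$-th hidden layer.*

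*Proof.* The leading digit is

$$e=\sum_{a=1}^{b-1}\operatorname{clip}\big(1+(u-ab^{j-1})/\eta\big).$$

Repeat on $u-eb^{j-1}$, which has the same fractional part, and carry the sum of the subtracted terms. ∎

Apply this to $z/p$ with $\eta=1/(2p)$. It follows that the quotient and remainder of an integer $z\in[0,U)$ by a fixed positive integer $p$ cost $j$ hidden layers and $O(jU^{1/j})$ neurons.

A network *predicts* 1 at $x$ if $g(x)\ge1/2$, and 0 otherwise.

**Lemma 4 (Counting Predictions).** *Let $\Pi(s)$ be the largest number of prediction vectors produced on $s$ points of $\mathbb R^{D'}$ by networks of size at most $N\ge1$ and depth at most $L$. With $W=(N+1)(N+D'+1)$,*

$$\log\Pi(s)=O\big(W\min\{N+\log s,\ L\log(2sN)\}\big).$$

*Proof.* Any $a$ polynomials of degree at most $r$ in $W$ variables have at most $(12ar)^W$ sign vectors, counting zero as positive. For $a\ge W$ this follows from Anthony and Bartlett (1999, Theorem 8.3), and otherwise it is trivial. There are at most $2^N$ architectures, each with at most $W$ parameters. Fix one.

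For a fixed input and a fixed on/off pattern of the neurons, the preactivations and the output are polynomials of degree at most $N+1$ in the parameters. Subtract $1/2$ from the output. The signs of all these polynomials, at most $s2^N(N+1)$ in number, determine the predictions. This gives the first bound.

For the second, partition the parameter space one layer at a time. Once the signs in earlier layers are fixed at all $s$ inputs, the next layer contributes at most $sN$ polynomials. So each layer multiplies the number of parts by at most $(12sN(N+1))^W$. ∎

### A.2 Linear Representation

*Proof of Proposition 1.* Rescale so that $\tau=1$. The midpoint of a closest pair from different classes has both of them as nearest points in $\mathcal M$. Hence the classes are at distance at least 2, and $\Delta\ge2$.

**Covering numbers.** Let $x\in\mathcal M$ and $r\le1/2$. By Lemma 2, $\mathcal M\cap B(x,r)$ lies within $r/4$ of an affine space through $x$ of dimension at most $d$. A $3r/4$-separated subset therefore projects to an $r/4$-separated subset of an $r$-ball in that space. By volume it has at most $9^d$ points. So $\mathcal N(3r/4)\le9^d\mathcal N(r)$, and three such steps give $\mathcal N(r/2)\le2^{10d}\mathcal N(r)$.

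For $j\ge1$, choose a $2^{-j}$-cover $X_j\subset\mathcal M$ with $|X_j|\le n2^{10dj}$. For each $x\in\mathcal M$ fix a nearest point $x_j\in X_j$.

**Projection.** We want a linear map $G:\mathbb R^D\to\mathbb R^k$ such that

$$|G(u-v)|\le(1+j)|u-v|\quad(u\in X_j,\ v\in X_{j+1},\ j\ge1),$$

$$|G(u-v)|\ge\tfrac12|u-v|\quad(u,v\in X_7).$$

Put $k_0=\lceil C_0(d+\log n)\rceil$. If $D\le k_0$, take $k=D$ and the identity. Otherwise take $k=k_0$ and independent $N(0,1/k)$ entries. For a unit vector $w$, the standard Gaussian bounds are $\Pr(|Gw|>1+j)\le e^{-kj^2/2}$ and $\Pr(|Gw|<1/2)\le e^{-k/8}$. The total failure probability is at most

$$\sum_{j\ge1}n^22^{30dj}e^{-kj^2/2}+n^22^{140d}e^{-k/8},$$

which is less than 1 for a large absolute $C_0$.

Since $|x_{i+1}-x_i|\le\frac32 2^{-i}$, summing over $i\ge j$ gives

$$|G(x-x_j)|\le e_j:=3(j+2)2^{-j}\qquad(x\in\mathcal M).$$

Set $P=6\sqrt k\,G$.

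**Verification.** If $x$ and $y$ lie in different classes, so do $x_7$ and $y_7$. Then $|G(x-y)|\ge1-2e_7>1/2$, so $\|P(x-y)\|_\infty\ge3$.

Let $j$ be the least positive integer with $12\sqrt k\,e_j<1/(4k)$. Then $k\le2^j\le(2k)^{O(1)}$. Partition $\mathcal M$ according to the value of $x_j$, and put $m=n2^{10dj}$. This gives the required pieces and the bounds on $m$.

Finally, $|G(x-y)|\le e_1+e_2+2|x_1-y_2|\le6\Delta$ for all $x,y\in\mathcal M$. ∎

### A.3 Complexity Arising from Topology

*Proof of Theorem 1.* In both constructions $\Psi$ applies a 1-Lipschitz function $\psi_i$ to the $i$-th coordinate, so the pieces remain small. We check range, separation and size.

**Closing the gaps.** Let $U_i$ be the set of reals within distance 1 of $F_i(\mathcal M_1)$. It is a union of at most $\beta_0$ intervals. Its length is at most $3m$, because each piece contributes at most $2+1/4$. Define

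$$\psi_i(u)=\text{length of }\ U_i\cap(-\infty,u].$$

This function has values in $[0,3m]$ and at most $2\beta_0$ breakpoints. Lemma 1 computes it, on an interval containing $F_i(\mathcal M)$, with $O(\sqrt{\beta_0})$ neurons.

Let $x\in\mathcal M_1$ and $y\in\mathcal M_0$, and choose $i$ with $|F_i(x)-F_i(y)|\ge3$. The interval between these two values contains a unit interval of $U_i$. So their images differ by at least 1.

**Folding.** Let $E=\operatorname{diam}F(\mathcal M)\ge3$, and translate so that $F(\mathcal M)\subset[0,E]^k$. Put $H=100m^2$ and fix $i$. Let $\psi_i(u)=\operatorname{dist}(u,\Lambda\mathbb Z)$, where $1/\Lambda$ is uniform in $[1/(2H),1/H]$. Its values lie in $[0,H]$.

For $v\ge2$ we claim $\Pr(\psi_i(v)<2)\le20/H$. The event is impossible if $v\le H/2$. Otherwise $v/\Lambda$ is uniform on an interval of length $\lambda\ge1/4$ and must lie within $2/H$ of an integer. This has probability at most $(4/H)(\lambda+1)/\lambda\le20/H$.

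Choose one representative from each piece. Consider the pairs $u,u'$ of their $i$-th coordinates with $|u-u'|\ge2$. Since $\psi_i(u)\equiv\pm u\pmod\Lambda$,

$$|\psi_i(u)-\psi_i(u')|\ge\min\{\psi_i(|u-u'|),\ \psi_i(u+u')\}.$$

At most $m^2$ arguments occur on the right, all at least 2. By the claim, some $\Lambda$ makes the right side at least 2 for every such pair.

Now suppose $|F_i(x)-F_i(y)|\ge3$. The representatives of $x$ and $y$ form such a pair, so the images of $F_i(x)$ and $F_i(y)$ differ by at least $3/2$.

To compute $\psi_i$ on $[0,E]$, apply $u\mapsto|u-2^a\Lambda|$ for $a=\lceil\log E\rceil,\dots,0$. These maps preserve $\psi_i$ and end in $[0,\Lambda]$. Then apply $u\mapsto\Lambda/2-|u-\Lambda/2|$. This takes $O(\log E)$ neurons. ∎

### A.4 Complexity Arising from Geometry

**Lemma 5 (Reading a Table).** *Let $T,\ell,t$ be positive integers and let $y_0,\dots,y_{T-1}\in\{0,1\}$. The map $i\mapsto y_i$ is computed by a network of depth $\ell+O(1)$ and size*

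$$O\big(\sqrt{T/(\ell t)}+\ell2^t+T^{1/4}\big).$$

*Proof.* Pad the table with zeros and cut it into $\lceil T/(\ell t)\rceil$ words of $\ell t$ bits. Read each word as an integer with $\ell$ digits in base $b=2^t$. Write $i=w\ell t+at+r$ with $0\le a<\ell$ and $0\le r<t$. The network has four steps, and carries $a$ and $r$ along.

1. Two divisions compute $w,a,r$ in constant depth with $O(T^{1/4})$ neurons.
2. Lemma 1, applied to a piecewise linear interpolant, maps $w$ to the $w$-th word with $O(\sqrt{T/(\ell t)}+1)$ neurons.
3. Lemma 3 produces the digits $e_0,\dots,e_{\ell-1}$ of that word, one per layer, with $O(\ell b)$ neurons. With $O(1)$ more neurons per layer and one more layer, we accumulate $\sum_j\sigma(e_j-b|j-a|)=e_a$.
4. The bit $y_i$ is a function of the integer $te_a+r\in[0,tb)$. Lemma 1 computes it with $O(\sqrt{tb})=O(b)$ neurons. ∎

*Proof of Proposition 2.*

**Hashing.** Choose a prime $p$ with $100m^2<p\le200m^2$. Put $I=\lfloor\log m\rfloor$ and $T_i=\lceil4m2^{-i}\rceil$ for $0\le i\le I$. We construct sets $Z=Z_0\supset Z_1\supset\cdots$ with $|Z_i|\le m2^{-i}$.

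Given $Z_i$, draw $(a_0,a)$ uniformly from $\{0,\dots,p-1\}^{k+1}$ and set

$$H_i(z)=\big((a_0+\langle a,z\rangle)\bmod p\big)\bmod T_i.$$

For distinct $z,z'\in Z$, the two residues modulo $p$ are independent and uniform. Hence $\Pr(H_i(z)=H_i(z'))\le\lceil p/T_i\rceil/p\le2/T_i$. A given point of $Z_i$ thus collides with some other point of $Z_i$ with probability at most $1/2$. Fix $H_i$ so that at most half of $Z_i$ collides, and let $Z_{i+1}$ be the set of colliding points. Then $Z_{I+1}$ is empty.

Define a table $v_i$ of length $T_i$. For $z\in Z_i\setminus Z_{i+1}$, put $2y(z)-1$ in position $H_i(z)$. Put 0 everywhere else. We claim that

$$y(z)=\operatorname{clip}\Big(\sum_{i=0}^I2^{I-i}\,v_i[H_i(z)]\Big)\qquad(z\in Z).\tag{2}$$

Indeed, let $z\in Z_i\setminus Z_{i+1}$. The terms before the $i$-th vanish, since $z$ collides at those levels. The $i$-th term is $2^{I-i}(2y(z)-1)$, and the later terms total at most $2^{I-i}-1$ in absolute value. So the sum is at least 1 if $y(z)=1$ and at most $-1$ if $y(z)=0$.

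**Size.** Put $\rho=m/L^3\ge1$ and $t=1+\lfloor\frac14\log\rho\rfloor$. Write $S=S(m,L)=L\sqrt{\rho/\log(2\rho)}$. We have $t\ge\frac15\log(2\rho)$ and $2^t\le2\rho^{1/4}\le2m^{1/4}$. It follows that

$$\sqrt{m/(Lt)}=O(S),\qquad L2^t=O(S),\qquad m^{1/3}=L\rho^{1/3}=O(S).$$

The integer $a_0+\langle a,z\rangle$ is $O(m^5)$. So two divisions, with $j=20$, compute $H_i$ in constant depth with $O(m^{1/4})$ neurons.

Write $v_i$ as a difference of two binary tables, and apply Lemma 5 with $\ell=\lceil L2^{-i/3}\rceil$. Level $i$ then has depth $L+O(1)$ and size $O(2^{-i/3}S+m^{1/4})$. Running all levels side by side computes (2) with size

$$O\big(S+m^{1/4}\log(2m)+L\big)=O(S).\qquad∎$$

*Proof of Theorem 2.* Put $\eta=1/(4k)$. Call $s\in\{0,\dots,4k-1\}$ *good* for $x$ if every coordinate of $F(x)+s\eta\mathbf 1$ has fractional part at most $1-\eta$. Each coordinate rules out at most one $s$. So at least three quarters of the shifts are good for each $x$.

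Fix $s$, and consider the lattice points $z_s(x)=\lfloor F(x)+s\eta\mathbf 1\rfloor$ over those $x$ for which $s$ is good. Two reals with fractional parts at most $1-\eta$ and different floors differ by at least $\eta$. So each piece yields at most one lattice point. Points from different classes yield different lattice points, since some coordinate differs by at least 1. We obtain at most $m$ consistently labeled points of $\{0,\dots,100m^2\}^k$.

Lemma 3 with $j=8$ computes $z_s(x)$ from $F(x)$ with $O(km^{1/4})$ neurons. Compose it with Proposition 2 to get a network $h_s$ with values in $[0,1]$. Then $h_s(F(x))=I_{\mathcal M_1}(x)$ whenever $s$ is good for $x$.

The average $\bar h$ of the $h_s$ is at least $3/4$ on $F(\mathcal M_1)$ and at most $1/4$ on $F(\mathcal M_0)$. Take $h=\operatorname{clip}(2\bar h-1/2)$. Its depth is $L+O(1)$, and its size is $O(k^2m^{1/4}+kS(m,L))=O(k^2S(m,L))$. ∎

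### A.5 Lower Bound

From now on constants may depend on $d$.

**Lemma 6 (Shearing).** *Let $A\subset\mathbb R^d\times\mathbb R^k$ be compact with reach at least $r>0$. Let $f:\mathbb R^d\to\mathbb R^k$ be smooth, with first and second derivatives of norm at most $B$. Then $\Phi(u,v)=(u,v+f(u))$ maps $A$ to a set whose reach is bounded below in terms of $r$ and $B$ only.*

*Proof.* Both $\Phi$ and $\Phi^{-1}$ are $(1+B)$-Lipschitz, and $D\Phi_x$ maps $\operatorname{Tan}(A,x)$ onto $\operatorname{Tan}(\Phi A,\Phi x)$. By Taylor's theorem and Lemma 2,

$$\operatorname{dist}\big(\Phi y-\Phi x,\operatorname{Tan}(\Phi A,\Phi x)\big)\le\Big(\frac{1+B}{2r}+\frac B2\Big)|y-x|^2.$$

Now use $|y-x|\le(1+B)|\Phi y-\Phi x|$ and apply Lemma 2 again. ∎

Fix a smooth $\phi:\mathbb R^d\to[0,1]$, supported in $(-\frac12,\frac12)^d$ and equal to 1 on $U=[-\frac14,\frac14]^d$. For an integer $q\ge1$, let $c_1,\dots,c_{q^d}$ be the centers of the unit cubes of $[0,q]^d$.

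*Proof of Theorem 4.* We work in $\mathbb R^{d+1}$, since restricting a network to a subspace does not change its size.

Define $A_q^+$ in one of two ways. For balls, let $A_q^+=[0,q]^d\times\{1\}$. For spheres, let $A_q^+\subset\mathbb R^d\times[1,3]$ consist of two parallel round discs of radius $O(q)$ joined by a smooth convex rim of fixed profile, with the lower disc containing $[0,q]^d\times\{1\}$. Let $A_q^-$ be the mirror image in $\mathbb R^d\times\{0\}$.

Give $A_q^+$ label 1 and $A_q^-$ label 0, and call their union $A_q$. It has reach $\Omega(1)$, diameter $O(q)$, volume $O(q^d)$, and covering number $O(q^d)$ at any fixed scale.

We build two finite families of manifolds of type $(n,\beta_0,\Delta)$, with $\tau$ a small constant. Suppose each member has a network of size at most $N$, depth at most $L$ and risk at most $\epsilon_0$. It suffices to bound $N$ below by each of the three terms separately, and we may assume $1\le N\le n$. A wrong prediction has squared error at least $1/4$, so each network is wrong on at most a $4\epsilon_0$ fraction of the volume.

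**Geometric terms.** Let $q=\lfloor c'n^{1/d}\rfloor$ and $m=q^d$. For $s\in\{\pm1\}^m$, shear $A_q$ by

$$f_s(u)=-\sum_is_i\,\phi(u-c_i).$$

By Lemma 6, the result has type $(n,1,n^{1/d})$ if $c'$ is small. For $u\in U$, the point $(c_i+u,0)$ belongs to class 1 if $s_i=1$ and to class 0 if $s_i=-1$.

Averaged over $u\in U$ and $s$, the network for $s$ errs at $O(\epsilon_0m)$ of these $m$ points. So for small $\epsilon_0$ there is one $u$ at which, for at least half of all $s$, it errs at no more than $m/8$ points. A Hamming ball of radius $m/8$ has at most $2^{0.55m}$ elements. Hence $\Pi(m)\ge2^{0.45m-1}$.

Since $m=\Theta(n)$, Lemma 4 gives

$$N^2(N+\log n)=\Omega(n),\qquad N^2L\log n=\Omega(n).$$

Thus $N=\Omega(n^{1/3})$ and $N=\Omega\big(\sqrt{n/(L\log n)}\big)$.

**Topological term.** Let $K=\lfloor c'\Delta\rfloor$ and $b=\min\{\beta_0,K,\lfloor c'n\rfloor\}$. For large $n_0$ we have $K\ge2^8$ and $b\ge1$. For each $J\subset\{1,\dots,K\}$ of size $b$, take the union of the translates $A_1+(0,10j)$ over $j\in J$. For small $c'$ it has type $(n,\beta_0,\Delta)$.

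Averaging as before gives one $u\in[0,1]^d$ with the following property. For at least half of the sets $J$, the network for $J$ is correct at both points $(u,10j\pm1)$ for at least $b/2$ indices $j\in J$.

Say that a network *crosses* at $j$ if it predicts 0 at $(u,10j-1)$ and 1 at $(u,10j+1)$. On the line $\{u\}\times\mathbb R$, a network with hidden widths $w_1,w_2,\dots$ has at most $\prod_i(w_i+1)\le2^N$ affine pieces. Each crossing requires its own increasing piece reaching the value $1/2$. So there are at most $2^N$ crossings.

Suppose $N\le\frac14\log K$. Fix one prediction vector on the $2K$ points $(u,10j\pm1)$. A uniformly random $J$ contains at least $b/2$ of its crossings with probability at most

$$2^b(2^N/K)^{b/2}\le2^bK^{-3b/8}\le K^{-b/4}.$$

Hence $\Pi(2K)\ge K^{b/4}/2$. Lemma 4 gives $\log\Pi(2K)=O(N^2\log K)$, so $N=\Omega(\sqrt b)$.

In all cases, $N=\Omega(\min\{\sqrt b,\log K\})$. Since $\beta_0\le n$ and $\sqrt K\ge\log K$, this is $\Omega(\min\{\sqrt{\beta_0},\log\Delta\})$. ∎

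### A.6 Cost of the Ambient Dimension

*Proof of Proposition 3.* Put

$$\mathcal H=\{\pm k^{-1/2}\}^k,\quad m=\lfloor2^{k/20}\rfloor,\quad q=\lfloor k^{1/(d+4)}\rfloor,\quad t=q^d,\quad\theta=q^{-4}.$$

Note that $\theta k\ge t$.

**A random manifold.** Draw centers $p_1,\dots,p_m\in\mathcal H$ and signs $y_1,\dots,y_m\in\{\pm1\}$, uniformly and independently. A *noisy copy* of $p\in\mathcal H$ flips each coordinate independently with probability $\theta$. For $j\le t$, let $p_{ij}$ be independent noisy copies of $p_i$, each conditioned on having at most $8\theta k$ flips. By Markov's inequality the conditioning event has probability at least $7/8$. Moreover $|p_{ij}-p_i|\le6q^{-2}$.

Let the $i$-th component be the graph over $[0,1]^d$ of

$$f_i(u)=p_i+\sum_{j\le t}\phi(qu-c_j)\,(p_{ij}-p_i),$$

placed in class 1 if $y_i=1$ and in class 0 otherwise. It contains the points $(c_j/q,p_{ij})$. The first and second derivatives of $f_i$ are $O(1)$.

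Let $\mathcal E$ be the event that both of the following hold:

1. The centers are pairwise at distance at least 1.
2. Every polynomial $Q$ of degree at most $k/500$ satisfies $y_iQ(p_i)\le0$ for at least $m/3$ indices $i$.

By Hoeffding's inequality, the first condition fails with probability at most $m^2e^{-k/8}=o(1)$. On $\mathcal H$, the polynomials in the second condition form a space of dimension at most $2^{k/40}$. They therefore have at most $(12m)^{2^{k/40}}=2^{o(m)}$ sign vectors on the centers. Each sign vector disagrees with $y$ in fewer than $m/3$ places with probability at most $e^{-m/18}$. So $\Pr(\mathcal E)\ge1/2$ for large $k$.

On $\mathcal E$ both classes are nonempty, and the components are at distance at least $1/2$ from each other. By Lemma 6, their union has type $(n,n,O(1))$ with $n=\Theta(m)$.

**A fixed prediction rule rarely succeeds.** Fix functions $F_1,\dots,F_t:\mathcal H\to\{\pm1\}$. Say that they *succeed* if $F_j(p_{ij})=y_i$ for all $i,j$. Let $V(p)$ be the expectation of $\frac1t\sum_jF_j$ at an unconditioned noisy copy of $p$. Let $Q$ be the part of the Fourier–Walsh expansion of $V$ of degree at most $k/500$.

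Noise multiplies coefficients of degree $r$ by $(1-2\theta)^r$. By Parseval's identity,

$$\mathbb E(V-Q)^2\le e^{-4\theta k/500}\le e^{-t/125}.$$

So the set $\mathcal B=\{|V-Q|>1/2\}$ has measure at most $4e^{-t/125}$. On $\mathcal E$, one of two cases occurs.

- At least $m/6$ centers lie in $\mathcal B$. This has probability at most $2^m(4e^{-t/125})^{m/6}$.
- At least $m/6$ indices satisfy $y_iV(p_i)\le1/2$. Condition on the centers and signs. For such an index, the AM–GM inequality gives
$$\Pr\big(F_j(p_{ij})=y_i\text{ for all }j\big)\le\Big(\frac87\cdot\frac{1+y_iV(p_i)}2\Big)^t\le\Big(\frac67\Big)^t.$$
By independence, success then has probability at most $(6/7)^{tm/6}$.

Thus, for large $k$, the probability that $\mathcal E$ holds and the fixed rule succeeds is $e^{-\Omega(tm)}$.

**Counting.** Suppose every manifold arising on $\mathcal E$ has an exact network of size at most $N$. The predictions of that network on the $t2^k$ points $(c_j/q,p)$, $p\in\mathcal H$, form a successful rule. A union bound gives $\log\Pi(t2^k)=\Omega(tm)$.

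Lemma 4 with $D'=d+k$ gives $\log\Pi(t2^k)=O((N+k)^3)$. Since $m$ is exponential in $k$, we conclude that $N=\Omega((tm)^{1/3})$. Finally $\kappa=\Theta(k)$ and $t=\Theta(k^{d/(d+4)})$, which gives the stated bound. ∎
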